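\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\intercal}

\title{A Short Proof of Partial Strong Convexity for Two-Stage Models with Complete Linear Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Claus and Sp\"urkel proved that the expected excess of a linear recourse function, viewed as a function of the decision and the threshold, is partially strongly convex. Their results on the conditional value-at-risk and on distortion risk measures rest on this theorem. We give a short proof under the same assumptions, with an explicit modulus. The proof integrates over a cylinder whose ends lie in two regions of linearity and then completes a square. It needs no formula for the gradient or Hessian of the expected excess, no information on facets, and no case distinction on the threshold. The same lemma yields restricted partial strong convexity when the recourse costs are not assumed positive.
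\end{abstract}

\section{Introduction}

Schultz \cite{S94} studied the curvature of the expected recourse function
\[
Q_{\mathbb E}(x)=\int_{\R^s}\varphi(z-x)\,\mu(\mathrm dz),
\qquad
\varphi(t)=\min\{q\T y \mid Wy=t,\ y\ge 0\},
\]
of a two-stage linear program whose right-hand side has distribution $\mu$. With $B_\rho(a)$ denoting the open Euclidean ball, his assumptions are as follows.
\begin{itemize}
\item[A1] The system $Wy=t$, $y\ge0$ is solvable for each $t\in\R^s$.
\item[A2] The system $W\T v<q$ is solvable.
\item[A3] $\int\|z\|\,\mu(\mathrm dz)<\infty$.
\item[A4] $\mu$ has a Lebesgue density $\theta$ with $\theta\ge r$ almost everywhere on $V+B_\rho(0)$, where $V$ is open and convex and $r,\rho>0$.
\end{itemize}
Under A1--A4, $Q_{\mathbb E}$ is strongly convex on $V$: for some modulus $\kappa>0$, the function $Q_{\mathbb E}-\frac\kappa2\|\cdot\|^2$ is convex there \cite[Theorem 2.2]{S94}. Claus, Schultz and Sp\"urkel \cite{CSS18} went on to treat the expected excess
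\[
Q_{EE}(x,\eta)=\int_{\R^s}\max\{0,\varphi(z-x)-\eta\}\,\mu(\mathrm dz)
\]
over a fixed threshold $\eta$, and Claus and Sp\"urkel \cite{CS18} let $x$ and $\eta$ vary together. This note gives a simpler proof of the main theorem of \cite{CS18}.

\subsection{The expected excess over a fixed threshold}

Let $D=\{v\mid W\T v\le q\}$. We need only the following textbook facts, whose proof is recalled in the appendix.

\begin{lemma}\label{lem:poly}
Assume A1 and A2. Then $D$ is a polytope, with vertices $d_i$, $i\in I$, and
\begin{itemize}
\item[(i)] $\varphi(t)=\max_{i\in I}d_i\T t$;
\item[(ii)] the width $\Delta=\min_{\|u\|=1}\max_{i,j\in I}(d_j-d_i)\T u$ of $D$ is positive;
\item[(iii)] each $K_i=\{t\mid\varphi(t)=d_i\T t\}$ is a pointed polyhedral cone with nonempty interior. At its interior points, $d_i\T t>d_j\T t$ for all $j\ne i$.
\end{itemize}
\end{lemma}

Let $I^+$ be the set of indices $i$ for which $\varphi$ is positive somewhere on $K_i$. By (iii), this is the set $I^+$ of \cite{CS18}. Fix $\eta_0>0$. For $i\in I^+$, let $\hat y^i$ be a shortest vector that lies on an extreme ray of $K_i$ and satisfies $d_i\T\hat y^i=\eta_0$. The threshold is limited by the condition
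\begin{itemize}
\item[A5] $\|\hat y^i\|<\rho$ for all $i\in I^+$.
\end{itemize}
Theorem 35 of \cite{CSS18}, as restated in \cite{CS18}, says that under A1--A5 the functions $Q_{EE}(\cdot,\eta)$, $\eta\le\eta_0$, are strongly convex on $V$ with a common modulus.

\subsection{CVaR and partial strong convexity}

The conditional value-at-risk at level $\alpha\in(0,1]$ is
\begin{equation}\label{eq:cvar}
Q_{\alpha CVaR}(x)=\min_{\eta\in\R}\Big\{\eta+\frac1\alpha Q_{EE}(x,\eta)\Big\}.
\end{equation}
The minimiser moves with $x$, so a result for fixed thresholds is not enough. This led to the following notion.

\begin{definition}[\cite{CS18}]
A function $g$ on $V_{\eta_0}=V\times(-\infty,\eta_0]$ is \emph{partially $\kappa$-strongly convex} with respect to $x$ if
\begin{equation}\label{eq:psc}
g(\lambda p_1+(1-\lambda)p_2)\le\lambda g(p_1)+(1-\lambda)g(p_2)-\frac\kappa2\lambda(1-\lambda)\|x_1-x_2\|^2
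\end{equation}
for all $p_1=(x_1,\eta_1)$ and $p_2=(x_2,\eta_2)$ in $V_{\eta_0}$ and all $\lambda\in(0,1)$.
\end{definition}

The main theorem of \cite{CS18} (Theorem 23 there) establishes this property for $Q_{EE}$ under A1--A5 and
\begin{itemize}
\item[A6] Every component of $q$ is positive.
\end{itemize}
Its proof continues the method of \cite{S94,CSS18}. An increment of the gradient is written as an integral of measures of set differences. These are bounded below by inscribing cylinders based on facets of truncated cones, with separate constructions for small and large thresholds.

Two other works are close to the subject. Formulas for constants of strong convexity, one of them in terms of the thickness of $D$, are derived in \cite{CS21} (I rely on its abstract). So the appearance of the width in a modulus is not new. Integrals of maxima also occur in semi-discrete optimal transport. There Kitagawa, M\'erigot and Thibert \cite{KMT19} express the Hessian through integrals over the interfaces between cells, and bound it by quantifying the connectivity of the resulting graph.

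The proof below never examines an interface. It uses a cylinder that runs from the interior of one region of linearity to the interior of another. The derivative of the integral over this cylinder in the direction of the axis depends only on the two ends. Of the part in between, we use only that the integrand is convex. The step from this one derivative to curvature is a version, without second derivatives, of the classical Schur complement inequality: if $H$ is symmetric positive semidefinite, $He=w$ and $w\T e>0$, then $H-ww\T/(w\T e)$ is positive semidefinite. No result of the papers just discussed is used.

\section{Convexity of $Q_{EE}$ in both arguments}

Put $f(t,\eta)=\max\{\varphi(t),\eta\}$. This function is convex, and
\[
\eta+Q_{EE}(x,\eta)=\int f(z-x,\eta)\,\theta(z)\,\mathrm dz ,
\]
which is finite by A3.

\begin{lemma}\label{lem:cyl}
Assume A1--A4. Let $J$ be an interval and let $B_{2\varepsilon}(a)$ and $B_{2\varepsilon}(b)$ be contained in $B_\rho(0)$, where $\varepsilon>0$. Suppose that
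\begin{equation}\label{eq:ends}
f(a-x,\eta)-f(b-x,\eta)=\ell(x,\eta)\qquad\text{for }\|x\|<2\varepsilon,\ \eta\in J,
\end{equation}
where $\ell(x,\eta)=w\T x+\beta\eta+c$ and $w\T(b-a)>0$. Let $\sigma$ be the volume of an $(s-1)$-dimensional ball of radius $\varepsilon$, with $\sigma=1$ if $s=1$. Then
\[
Q_{EE}-\frac{r\sigma}{2\|w\|}\,\ell^2\quad\text{is convex on }V\times J .
\]
\end{lemma}

\begin{proof}
Let $e=(b-a)/\|b-a\|$ and $S=B_\varepsilon(0)\cap e^\perp$. The cylinder $Z=[a,b]+S$ lies in $B_\rho(0)$. Consider the convex function
\[
F(x,\eta)=\int_Z f(z-x,\eta)\,\mathrm dz=\int_S\int_0^{\|b-a\|}f(a+y+te-x,\eta)\,\mathrm dt\,\mathrm dy .
\]
Replacing $x$ by $x+\tau e$ shifts the inner interval of integration by $-\tau$. By \eqref{eq:ends} and the symmetry of $S$, the derivative of $F$ in direction $(e,0)$ is therefore
\[
\int_S\big[f(a+y-x,\eta)-f(b+y-x,\eta)\big]\,\mathrm dy=\int_S\ell(x-y,\eta)\,\mathrm dy=\sigma\,\ell(x,\eta)
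\]
on $B_\varepsilon(0)\times J$. On that set,
\[
G=F-\frac{\sigma}{2\,w\T e}\,\ell^2
\]
is thus constant in direction $(e,0)$.

Fix $(\bar x,\bar\eta)\in V\times J$. Let $P$ be the affine projection along $(e,0)$ onto the hyperplane $\{\ell=\ell(0,\bar\eta)\}$. It fixes $(0,\bar\eta)$ and does not change $\eta$. Hence, near $(0,\bar\eta)$ in $\R^s\times J$,
\[
G=G\circ P=F\circ P-\text{const},
\]
and so $G$ is convex there. Now
\[
\eta+Q_{EE}(\bar x+x,\eta)-\frac{r\sigma}{2\,w\T e}\,\ell(x,\eta)^2
=r\,G(x,\eta)+\int f(z-x,\eta)\big[\theta(\bar x+z)-r\mathbf 1_Z(z)\big]\,\mathrm dz .
\]
The bracket is nonnegative almost everywhere by A4, so the right-hand side is convex near $(0,\bar\eta)$. Since $\ell(\bar x+x,\eta)^2-\ell(x,\eta)^2$ is affine and $0<w\T e\le\|w\|$, the function in the statement is convex near $(\bar x,\bar\eta)$ in $V\times J$. A locally convex function on a convex set is convex.
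\end{proof}

Written out for $p_1,p_2\in V\times J$ with $p_2-p_1=(u,\nu)$, the conclusion reads
\begin{equation}\label{eq:gain}
\lambda Q_{EE}(p_1)+(1-\lambda)Q_{EE}(p_2)-Q_{EE}(\lambda p_1+(1-\lambda)p_2)
\ge\frac{r\sigma}{2\|w\|}\lambda(1-\lambda)(w\T u+\beta\nu)^2 .
\end{equation}
We shall place the ends of the cylinder in the sets
\[
M_i(\eta)=\{t\in K_i\cap B_\rho(0)\mid d_i\T t\ge\eta\}.
\]

\begin{theorem}[Partial strong convexity of $Q_{EE}$]\label{thm:main}
Assume A1--A6. Then there is $\varepsilon>0$ such that every $M_i(\eta_0)$, $i\in I$, contains a ball of radius $2\varepsilon$. With $\sigma$ as in Lemma~\ref{lem:cyl}, $Q_{EE}$ is partially $\kappa$-strongly convex with respect to $x$ on $V_{\eta_0}$, where
\[
\kappa=\frac{r\,\sigma\,\Delta^2}{\operatorname{diam}D}.
\]
\end{theorem}

\begin{proof}
Let $i\in I^+$. By A5, slightly lengthening $\hat y^i$ gives a point of $K_i$ in the open set $\{t\in B_\rho(0)\mid d_i\T t>\eta_0\}$. As $K_i$ is the closure of its interior, $M_i(\eta_0)$ contains a ball. By A6 the origin is interior to $D$, so $\varphi(t)>0$ for $t\neq0$, and $I^+=I$. We can therefore choose $B_{2\varepsilon}(a_i)\subset M_i(\eta_0)$ for all $i\in I$.

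For $\|x\|<2\varepsilon$ and $\eta\le\eta_0$ we have $f(a_i-x,\eta)=d_i\T(a_i-x)$. Hence, for $i\ne j$, condition \eqref{eq:ends} holds with $a=a_i$, $b=a_j$, $J=(-\infty,\eta_0]$, $w=d_j-d_i$ and $\beta=0$. Moreover, Lemma~\ref{lem:poly}(iii) gives
\[
w\T(a_j-a_i)=(d_j-d_i)\T a_j+(d_i-d_j)\T a_i>0 .
\]
Given $p_1,p_2\in V_{\eta_0}$ with $p_2-p_1=(u,\nu)$, pick $i\ne j$ with $(d_j-d_i)\T u\ge\Delta\|u\|$. Since $\|d_j-d_i\|\le\operatorname{diam}D$, inequality \eqref{eq:gain} gives \eqref{eq:psc}.
\end{proof}

This completes the proof of the main theorem. We add three remarks.

First, the modulus cannot be improved for $s=1$. In that case $\kappa=r|d_1-d_2|$, which equals $\partial_x^2Q_{EE}(x,0)$ on $V$ if $\theta=r$ there.

Second, A5, A6 and the sign of $\eta_0$ served only to show that
\begin{equation}\label{eq:balls}
M_i(\eta_0)\text{ has nonempty interior for every }i\in I .
\end{equation}
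The theorem thus holds under A1--A4 for every real $\eta_0$ satisfying \eqref{eq:balls}. In particular, A6 can be weakened to $I^+=I$. This admits $\varphi(t)=|t_1|+\max\{0,t_2\}$, for which A6 fails.

Third, \eqref{eq:balls} is automatic for $\eta_0<0$. Since $\eta+Q_{EE}(x,\eta)\to Q_{\mathbb E}(x)$ as $\eta\to-\infty$, we also recover Schultz's theorem.

\medskip
Without A6, Theorem 24 of \cite{CS18} gives \eqref{eq:psc} under a restriction on the increments. This too follows from Lemma~\ref{lem:cyl}, with one end of the cylinder placed where $f(t,\eta)=\eta$. Put $\gamma=\max_{i\in I^+}\eta_0/\|\hat y^i\|$.

\begin{theorem}[Restricted partial strong convexity of $Q_{EE}$]\label{thm:restricted}
Assume A1--A5 and let $0\le\delta_0<\gamma$. There is $\kappa>0$ such that $Q_{EE}$ satisfies \eqref{eq:psc} for all $p_1,p_2\in V_{\eta_0}$ whose difference $p_2-p_1$ lies in
\[
\Gamma=\Big\{(u,\nu)\ \Big|\ u\in\bigcup_{i\in I^+}K_i,\ \nu\ge-\delta_0\|u\|\Big\}.
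\]
\end{theorem}

\begin{proof}
By the second remark we may assume $I^+\ne I$, so that $\varphi\le0$ on one of the cones. Set $\eta^-=0$ if $\varphi\ge0$ everywhere. Otherwise choose $\eta^-$ with $\inf_{B_\rho(0)}\varphi<\eta^-<0$. In both cases the set $\{t\in B_\rho(0)\mid\varphi(t)\le\eta^-\}$ contains a ball $B_{2\varepsilon}(a)$, and every $M_i(\eta^-)$ has nonempty interior. By the second remark, $Q_{EE}$ is partially strongly convex on $V\times(-\infty,\eta^-]$.

Next let $J=[\eta^-,\eta_0]$. As in the preceding proof, after decreasing $\varepsilon$ we can choose $B_{2\varepsilon}(b_i)\subset M_i(\eta_0)$ for $i\in I^+$. For $\|x\|<2\varepsilon$ and $\eta\in J$,
\[
f(a-x,\eta)-f(b_i-x,\eta)=d_i\T x+\eta-d_i\T b_i,
\qquad d_i\T(b_i-a)\ge\eta_0-\eta^->0 .
\]
So \eqref{eq:gain} holds on $V\times J$ with $w=d_i$ and $\beta=1$. To obtain \eqref{eq:psc} there, we need $\max_{i\in I^+}|d_i\T u+\nu|$ to be at least a positive multiple of $\|u\|$ on $\Gamma$. As $\Gamma$ is a closed cone, it suffices by compactness that this maximum has no zero in $\Gamma\setminus\{0\}$.

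Suppose that $(u,\nu)$ is such a zero. Then $u\ne0$, and $d_i\T u=-\nu=\varphi(u)$ for all $i\in I^+$. Let $j$ attain the maximum defining $\gamma$. For small $|\tau|$ the value $\varphi(\hat y^j+\tau u)$ is positive, whence
\[
\varphi(\hat y^j+\tau u)=\max_{i\in I^+}d_i\T(\hat y^j+\tau u)=\eta_0-\tau\nu=d_j\T(\hat y^j+\tau u).
\]
Thus $\hat y^j\pm\tau u$ and $u$ lie in the pointed cone $K_j$. Since $\hat y^j$ spans an extreme ray, $u$ is a positive multiple of $\hat y^j$. This gives $\nu=-d_j\T u=-\gamma\|u\|$, contradicting $\delta_0<\gamma$.

Finally, let $\kappa$ be the smaller of the two moduli, and suppose the segment from $p_1$ to $p_2$ crosses the level $\eta^-$. The function $\tau\mapsto Q_{EE}(p_1+\tau(u,\nu))-\frac\kappa2\tau^2\|u\|^2$ is convex on either side of the crossing. At the crossing its left derivative is at most its right derivative, because $Q_{EE}$ is convex. It is therefore convex on $[0,1]$.
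\end{proof}

The restriction in \cite[Theorem 24]{CS18} has $\delta_0=\delta/3$. With the choices suggested there, $\delta$ is a maximum over $i\in I^+$ of constants that either bound $d_i\T t/\|t\|$ from below on $K_i$ or equal $\eta_0/(2\|\hat y^i\|)$. Hence $\delta\le\gamma$, and Theorem~\ref{thm:restricted} covers that case. We have stated the result for pairs of points, as the proof in \cite{CS18} treats it, because the set $\Omega$ in the printed statement is empty if read literally (take $y=x$ and $\eta'<\eta$ in its definition).

For $u\ne0$ we have $\varphi(u)+\varphi(-u)>0$, so the condition on $u$ in $\Gamma$ can always be met by exchanging $p_1$ and $p_2$. Taking $\nu=0$ then gives the fixed-threshold theorem quoted in Section 1.1.

\section{Models based on CVaR}

For completeness we derive the consequences for risk measures, by the same deduction as in \cite[Sections 1.2 and 3]{CS18}. By \cite[Theorem 10]{RU02}, for $\alpha\in(0,1)$ the minimum in \eqref{eq:cvar} is attained at
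\[
Q_{\alpha VaR}(x)=\inf\big\{t\mid\mu(\{z\mid\varphi(z-x)\le t\})\ge1-\alpha\big\}.
\]

\begin{corollary}[Strong convexity of CVaR and its mixtures]
Assume A1--A6, and let $\kappa$ be as in Theorem~\ref{thm:main}. Suppose that $Q_{\alpha_0VaR}\le\eta_0$ on $V$ for some $\alpha_0\in(0,1)$.
\begin{itemize}
\item[(i)] For $\alpha\in[\alpha_0,1]$, $Q_{\alpha CVaR}$ is strongly convex on $V$ with modulus $\kappa/\alpha$.
\item[(ii)] Let $m$ be a probability measure on $(0,1]$ with $m([\alpha_0,1])>0$. If $\int Q_{\alpha CVaR}\,m(\mathrm d\alpha)$ is finite on $V$, it is strongly convex there with modulus $\kappa\int_{[\alpha_0,1]}\alpha^{-1}\,m(\mathrm d\alpha)$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $x_1,x_2\in V$ and $\alpha\ge\alpha_0$. The minimum in \eqref{eq:cvar} at $x_k$ is attained at some $\eta_k\le\eta_0$. Indeed, for $\alpha<1$ take the value-at-risk, which is nonincreasing in $\alpha$, and for $\alpha=1$ take $0$, using $\varphi\ge0$. Insert $\eta=\lambda\eta_1+(1-\lambda)\eta_2$ in \eqref{eq:cvar} and apply Theorem~\ref{thm:main}:
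\[
Q_{\alpha CVaR}(\lambda x_1+(1-\lambda)x_2)\le\lambda Q_{\alpha CVaR}(x_1)+(1-\lambda)Q_{\alpha CVaR}(x_2)-\frac{\kappa}{2\alpha}\lambda(1-\lambda)\|x_1-x_2\|^2 .
\]
This proves (i). For $\alpha<\alpha_0$, the convexity of $Q_{EE}$ gives the same inequality without its last term. Integrating with respect to $m$ proves (ii).
\end{proof}

The comonotonic and distortion risk measures considered in \cite{CS18} are mixtures of this form.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
By A1, any $t$ equals $Wy$ for some $y\ge0$, and then $v\T t\le q\T y$ for all $v\in D$. Every linear form is thus bounded above on $D$, so $D$ is a polytope. By A2 it has an interior point, which gives (ii). Linear programming duality gives (i).

By (i), $K_i$ is the intersection of the half-spaces $\{t\mid(d_i-d_j)\T t\ge0\}$, $j\ne i$, and its interior is described by the strict inequalities. The interior is nonempty because each vertex of a polytope is the unique maximiser of some linear form. If $t$ and $-t$ both lie in $K_i$, then $d_j\T t$ does not depend on $j$, so $t=0$ by (ii).
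\end{proof}

\begin{thebibliography}{9}

\bibitem{CSS18}
M.~Claus, R.~Schultz, K.~Sp\"urkel,
Strong convexity in risk-averse stochastic programs with complete recourse,
\emph{Comput. Manag. Sci.} 15 (2018), doi:10.1007/s10287-018-0331-z.
Numbering follows the preprint arXiv:1802.06585.

\bibitem{CS18}
M.~Claus, K.~Sp\"urkel,
Strong convexity for risk-averse two-stage models with fixed complete linear recourse,
arXiv:1812.08109v1 (2018).

\bibitem{CS21}
M.~Claus, K.~Sp\"urkel,
Improving constants of strong convexity in linear stochastic programming,
TRR 154 preprint (2021).

\bibitem{KMT19}
J.~Kitagawa, Q.~M\'erigot, B.~Thibert,
Convergence of a Newton algorithm for semi-discrete optimal transport,
\emph{J. Eur. Math. Soc.} 21 (2019), 2603--2651; arXiv:1603.05579.

\bibitem{RU02}
R.~T.~Rockafellar, S.~Uryasev,
Conditional value-at-risk for general loss distributions,
\emph{J. Banking Finance} 26 (2002), 1443--1471.

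\bibitem{S94}
R.~Schultz,
Strong convexity in stochastic programs with complete recourse,
\emph{J. Comput. Appl. Math.} 56 (1994), 3--22.

\end{thebibliography}

\end{document}
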